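# Spanning Trees and the Implied Prior of a Dirichlet Process Mixture of Gaussian Processes on Periodic Grids

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The *Dirichlet process mixture of Gaussian processes* (DPM-GPs) of Ouyang, Low, Chen, and Jaillet specifies its label prior through Gibbs conditionals in which each component attracts observations through its own covariance function. This paper asks which prior that sampler implements, under a random scan and without hyperparameter re-estimation. When a periodic grid is refined, and more generally for dense symmetric gates, we prove that the components become spatially uniform and that the mixing measure follows a Dirichlet process reweighted by an explicit determinant. For a single component, the weight is proportional to the weighted number of spanning trees of its gating graph. With untruncated squared exponential gates and uniformly drawn length-scales in dimension at least two, this limiting prior collapses, as the domain grows, to one component with the longest admissible length-scales. At a fixed grid spacing, we show that the same tree count can overrule arbitrarily many bounded, low-signal measurements in a choice between two nearby length-scale vectors.

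**Categories and Subject Descriptors:** G.3 [**Probability and Statistics**]: Stochastic processes, Markov processes

**General Terms:** Theory

**Keywords:** Mixture of Gaussian processes; Gibbs sampling; spanning trees; Fleming–Viot process; noise-induced selection

## 1. INTRODUCTION

A model of a non-stationary phenomenon has to decide how many local regimes there are, where they lie, and how smooth each one is. The active sensing algorithm of Ouyang et al. [16] leaves these decisions to a DPM-GPs. Its label prior adapts that of [18], replacing the occupation numbers of a *Dirichlet process* (DP) by kernel-weighted local counts. The work of [18] uses one gating kernel for all components, whereas [16] gates each component by its own covariance function.

Such conditionals are a heuristic modification of the DP [19] and need not come from a joint distribution. As with dependency networks [11], the prior they define is the stationary law of the sampler run without data. Every gate is normalized to the same total mass, so no length-scale appears to be preferred. This raises a basic question: Which prior does the sampler implement, and does it respect the distribution from which new hyperparameters are drawn?

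The closest earlier work concerns biological dispersal, since the sampler is a voter model in which each type spreads through its own kernel. That dispersal pays even in a uniform habitat goes back to [10]. The works of [14, 17] predict, by approximation and simulation, a noise-driven advantage for the wider-ranging of two types. The work of [5] rigorously computes evolutionarily stable dispersal ranges by perturbing the voter model, using the theory of [2] (see [3] for its planar counterpart). The work of [20] studies two types on two graphs, with theorems for particular pairs and numerical constants for dense regular graphs, and finds that edge counts do not determine the outcome. To our knowledge, none of these works identifies the stationary law or its connection with spanning trees.

This paper shows that:

- **(a)** For dense symmetric gates, the implied prior is asymptotically a DP reweighted by the determinant of the harmonic mean of the gates' Laplacians (Section 3). There may be a continuum of gates, and they need not be close or commute.
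- **(b)** For untruncated squared exponential gates on a finely sampled torus, the reweighting is exponential in the volume. With uniformly drawn length-scales and dimension at least two, it collapses the mixture on large domains (Section 4.1).
- **(c)** On a periodic grid of fixed spacing and dimension at least two, the bias between two nearby length-scale vectors survives any amount of bounded, low-signal data (Section 4.2).

Section 5 checks the determinant against the numerical constants of [20].

## 2. MODELING THE SAMPLER

### 2.1 Gates and Label Updates

Let $D$ be a set of $n$ observed sampling units. New hyperparameters are drawn from a distribution $H$ on a compact Euclidean set $\Theta$. Given a covariance $\sigma_{xx'|\theta}$ and a radius $\gamma\in(0,\infty]$, the *gate* of $\theta$ is the stochastic matrix

$$W_\theta(x,x')\ \propto\ \sigma_{xx'|\theta}\,\mathbf 1\{0<\operatorname{dist}(x,x')\le\gamma\}. \tag{1}$$

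Let $D_k$ be the set of units in component $k$, and fix $\alpha>0$. Equations (6) and (7) of [16] reassign a unit $x$ with probabilities proportional to

$$(n-1)\sum_{x'\in D_k}W_{\theta_k}(x,x')\ \text{ for component }k,\qquad \alpha\ \text{ for a new component}. \tag{2}$$

With data, each weight is multiplied by the component's *Gaussian process* (GP) predictive density for the measurement $y_x$. We omit these factors except in Section 4.2.

Each component keeps the hyperparameters drawn at its creation. Each unit is updated at rate one, which gives the stationary law of the random-scan sampler.

### 2.2 Mixing Measure

Give each new component an independent uniform tag in $[0,1]$. The label of $x$ is then a point $z_x\in E\triangleq\Theta\times[0,1]$, and new labels have law $\nu\triangleq H\otimes\mathrm{Unif}[0,1]$. We write $W_z$ for the gate of the label $z$.

Every update creates a new label with probability bounded below, so the stationary law is unique. Under it, the components' tags are independent and uniform given the partition and the hyperparameters. The *implied prior* is the stationary law of

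$$P\triangleq\frac1n\sum_{x\in D}\delta_{z_x}.$$

The nominal prior is the Dirichlet process with parameter $\alpha\nu$, denoted by $\mathrm{DP}$.

### 2.3 Dense Symmetric Gates

A sequence of gate families, indexed by $n$, is *dense and symmetric* if there are constants $a,b>0$ and $r\in\mathbb N$ such that:

- **(G1)** Each $W_\theta$ is symmetric and stochastic, with zero diagonal and entries at most $b/n$.
- **(G2)** The entrywise minimum $U\triangleq\min_\theta W_\theta$ satisfies $U^r\ge a/n$ entrywise.
- **(G3)** $\|W_\theta-W_{\theta'}\|_F\le b\|\theta-\theta'\|$ in Frobenius norm.

Our main example is the *periodic grid*. Here $D$ is a regular grid on the $d$-dimensional torus of side $L$, with the $\ell^1$ distance. The covariance is the periodized squared exponential, with signal variance $\sigma_s^2$, noise variance $\sigma_n^2$, and length-scales $\ell=(\ell_1,\dots,\ell_d)$ in a compact subset of $(0,\infty)^d$.

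If this grid is refined with $L$ and $\gamma$ fixed, the nonzero entries of (1) are of order $1/n$ and their $\theta$-derivatives are $O(1/n)$. Any two units are joined by a bounded chain of small balls. So (G1)–(G3) hold for large $n$.

## 3. THE IMPLIED PRIOR

Let $\mathbb R_0^D$ be the space of vectors with zero sum. Inverses, traces, and determinants involving gates are taken on this space. Define

$$\Delta_z\triangleq I-W_z,\qquad G_z\triangleq\Delta_z^{-1},\qquad G_P\triangleq\int G_z\,P(dz),$$

and the probability measure

$$\boxed{\ \Pi_n(dP)\ \propto\ \frac{\mathrm{DP}(dP)}{\det G_P}\ } \tag{3}$$

**THEOREM 1 (IMPLIED PRIOR).** *Assume (G1)–(G3), and let the sampler without data be stationary. As $n\to\infty$:*

*(i) For every weakly continuous function $F$,*
$$\mathbb E F(P)-\int F\,d\Pi_n\to0 .$$

*(ii) Uniformly over regions $R\subseteq D$,*
$$\mathbb E\sum_k\left(\frac{|D_k\cap R|}{n}-\frac{|D_k|}{n}\frac{|R|}{n}\right)^2\le\frac{(\log n)^{O(1)}}{n}.$$

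Appendix A contains the proof. By Kirchhoff's theorem, $\det\Delta_\theta=n\,\tau(\theta)$, where

$$\tau(\theta)\triangleq\sum_{\text{spanning trees }T}\ \prod_{\{x,x'\}\in T}W_\theta(x,x').$$

Theorem 1 therefore has four consequences.

- **(a)** A single component with hyperparameters $\theta$ receives weight proportional to $\tau(\theta)$.
- **(b)** Concavity of $\log\det$ gives $1/\det G_P\le\exp\int\log(n\tau)\,dP$, with equality only if the gates agree $P$-almost everywhere. So mixing different gates carries a further penalty.
- **(c)** Every component of non-negligible size is spread evenly over the domain. In this limit, local regimes have to come from the likelihood.
- **(d)** With a common gate, as in [18], the weight is constant and the nominal prior is recovered. This is the neutral strong-migration limit of population genetics [15]. So untying the gate from $\theta$ removes the bias.

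## 4. BIAS IN THE LENGTH-SCALES

### 4.1 Collapse on Large Domains

On the periodic grid, the eigenvalues of $W_\theta$ converge to the Fourier coefficients $\hat w_\theta(\omega)$ of the normalized continuum gate, where $\omega\in(2\pi/L)\mathbb Z^d$. For $\gamma=\infty$, these are $\hat w_\theta(\omega)=\exp(-\frac12\sum_i\ell_i^2\omega_i^2)$. Define

$$\Phi_L(P)\triangleq-\sum_{\omega\ne0}\left[\log\int\frac{dP}{1-\hat w_\theta(\omega)}-\int\hat w_\theta(\omega)\,dP\right]. \tag{4}$$

**THEOREM 2 (COLLAPSE).** *Consider the stationary sampler without data on the periodic grid.*

*(i) For fixed $L$ and $\gamma$, the implied prior converges weakly as $n\to\infty$ to the law proportional to $e^{\Phi_L(P)}\mathrm{DP}(dP)$.*

*(ii) If $\gamma=\infty$, then, with $\zeta$ the Riemann zeta function,*
$$\lim_{L\to\infty}\frac{\Phi_L(\delta_\theta)}{L^d}=-\frac{\zeta(1+d/2)-1}{(2\pi)^{d/2}\,\ell_1\cdots\ell_d}.$$

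*(iii) Let $\gamma=\infty$ and $d\ge2$, and let the length-scales under $H$ be uniform on a nondegenerate box $\prod_i[\ell_i^-,\ell_i^+]$. For independent uniform units $x,x'$, as $L\to\infty$,*
$$\lim_{n\to\infty}\Pr(z_x\ne z_{x'})=O(L^{-d}),\qquad \lim_{n\to\infty}\mathbb E\|\ell(z_x)-\ell^+\|_1=O(L^{-d}).$$

Appendix B contains the proof. In the plane, the log-weight of a single component is about $-0.103\times\text{area}/(\ell_1\ell_2)$. Under the nominal prior, two units lie in different components with probability $\alpha/(1+\alpha)$. Under the implied prior, this probability vanishes on large domains for every fixed $\alpha$, and a single stationary GP covers almost all units.

### 4.2 Persistence in the Presence of Data

Now fix unit grid spacing and $1\le\gamma<\infty$, and let the torus grow. Let $\hat W_\ell$ be the Fourier transform of the gate (1) on $\mathbb Z^d$. The logarithm of the tree count per unit becomes the *tree entropy* [13]

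$$h(\ell)\triangleq\int_{[-\pi,\pi]^d}\log\bigl(1-\hat W_\ell(\omega)\bigr)\frac{d\omega}{(2\pi)^d}.$$

We restore the predictive densities in (2), with zero prior mean.

**THEOREM 3 (PERSISTENCE).** *Let $d\ge2$, and suppose $h$ has a negative derivative at $\ell^0$ in a direction $v$. There are $\epsilon_0,c_0>0$ such that the following holds for all $0<\epsilon\le\epsilon_0$ and $R>0$. Let $H$ have exactly two support points $\theta^0,\theta^1$, with length-scales $\ell^0$ and $\ell^0+\epsilon v$ and common variances satisfying*
$$0<\sigma_s^2/\sigma_n^2\le c_0\epsilon/(1+R^2).$$

*(i) If $|y_x|\le R\sigma_n$ for all $x$, the stationary expected number of units carrying $\theta^1$ is bounded independently of $n$ and $y_D$.*

*(ii) If the fixed ratio $\sigma_s^2/\sigma_n^2$ is small enough, there is $c>0$ such that, for all large $n$, some such data have single-GP likelihood ratio $p(y_D|\theta^1)/p(y_D|\theta^0)\ge e^{cn}$.*

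Appendix C contains the proof. So the sampler can assign only $O(1)$ units to hyperparameters that the data favor by an exponential factor.

The hypothesis on $h$ already holds for $d=2$, $\gamma=1$, and any $\ell_1\ne\ell_2$. There $\hat W=t\cos\omega_1+(1-t)\cos\omega_2$ with $t\neq1/2$, and $h$ is strictly concave in $t$ and symmetric about $1/2$. The more anisotropic candidate therefore loses.

Like [5], Theorem 3 is perturbative. It identifies the criterion as tree entropy, holds uniformly on finite tori, and allows data-dependent factors that are not translation invariant.

## 5. COMPARISON AND DISCUSSION

**Numerical comparison.** This paragraph is a consistency check and not a proof. The work of [20] reports the fixation probability $\rho$ of one mutant that disperses on a different graph from the residents. Its update schedule and graphs lie outside our assumptions, and Theorem 1 does not concern fixation.

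The diffusion in Appendix A nevertheless predicts $n\rho\to1/\int_0^1e^{\Phi(0)-\Phi(p)}dp$, where $\Phi=-\log\det G_P$ and $p$ is the mutant frequency. In each example below, only one nontrivial eigenvalue can remain nonzero in the limit. Call it $w_1$ for the mutant and $w_0$ for the resident. Then $e^{-\Phi(p)}\propto(1-s)e^s$ with $s=(1-p)w_1+pw_0$.

| Mutant graph | Resident graph | $(w_1,w_0)$ | Predicted $n\rho$ | Reported in [20] |
|---|---|---|---|---|
| Complete bipartite | Complete | $(-1,0)$ | $2/(2e-3)\approx0.821$ | 0.82 |
| Complete | Complete bipartite | $(0,-1)$ | $e/(2e-3)\approx1.116$ | 1.11 |
| Complete | Two joined cliques | $(0,1)$ | $1/(e-2)\approx1.392$ | 1.4 |

**Scope.** Boundaries and irregular designs generally make (1) asymmetric and are not covered. Neither is the maximum likelihood step that [16] alternates with Gibbs sampling. The performance guarantee of [16] conditions on the labels and hyperparameters, so our results do not affect it.

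## 6. CONCLUSION

This paper identifies the asymptotic prior of the DPM-GPs sampler for dense symmetric gates. Gating each component by its own covariance function reweights the Dirichlet process by a determinant that counts spanning trees. In the periodic settings of Theorems 2 and 3, this count (a) collapses the mixture to a single smooth component and (b) can outweigh an exponentially large likelihood ratio. A common gate restores the nominal mixing measure in the dense limit.

# APPENDIX

## A. PROOF OF THEOREM 1

Spatial fluctuations relax in time of order one, while $P$ moves in time of order $n$. We compute the drift that the fluctuations induce on $P$ and find that it is a gradient. Averaging near a manifold of equilibria [12] and the reweighting of a DP by gradient selection [9] are classical ideas. We prove the averaging estimates directly.

### A.1 Notation

Constants $c,C>0$ do not depend on $n$. For vectors, let $\bar v\triangleq n^{-1}\sum_xv_x$ and $\langle v,v'\rangle\triangleq\overline{vv'}$. Products, quotients, and logarithms of vectors are entrywise. We write $P\phi$ for $\int\phi\,dP$.

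By (G2), $W_z^r$ contracts $\mathbb R_0^D$ by the factor $1-a$ in the supremum norm. So, on $\mathbb R_0^D$,

$$cI\preceq\Delta_z\preceq2I,\qquad \|e^{-t\Delta_z}\|_{\infty\to\infty}\le Ce^{-ct}. \tag{5}$$

An update draws $z_x$ from

$$q_x\triangleq\frac{Q_x+\alpha'\nu}{T_x+\alpha'},\qquad Q_x\triangleq\sum_{x'}W_{z_{x'}}(x,x')\delta_{z_{x'}},\qquad T_x\triangleq Q_x1,\qquad\alpha'\triangleq\frac{\alpha}{n-1}.$$

Since $U\mathbf 1\ge U^r\mathbf 1\ge a$, we have $a\le T_x\le b$.

A *test function* is a measurable $g:D\times E\to\mathbb R$ bounded independently of $n$. Write $g_z\triangleq g(\cdot,z)$ and $(Wg)_z\triangleq W_zg_z$, and define

$$\mu(g)\triangleq\frac1n\sum_xg(x,z_x),\qquad\xi(g)\triangleq\mu(g)-\int\bar g_z\,P(dz).$$

The fluctuation $\xi$ vanishes on functions of $x$ alone and on functions of $z$ alone. For bounded $\phi$, put $k^{x,\phi}(x',z)\triangleq nW_z(x,x')\phi(z)$. By (G1),

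$$Q_x\phi=\mu(k^{x,\phi})=P\phi+\xi(k^{x,\phi}),\qquad \frac1n\sum_xQ_x\,g(x,\cdot)=\mu(Wg). \tag{6}$$

In particular, $n^{-1}\sum_xQ_x=P$. The generator $\mathcal L$ of the sampler satisfies

$$\mathcal L\mu(g)=\frac1n\sum_x\frac{Q_x\,g(x,\cdot)}{T_x}-\mu(g)+O(1/n). \tag{7}$$

The associated martingale has jumps of size $O(1/n)$ at total rate $n$. By the Burkholder–Davis–Gundy inequality, its $L^q$ norm over a time interval of length $t$ is at most $C_q\sqrt{(1+t)/n}$. This also holds for time-dependent $g$.

Write $X=\tilde O(\varepsilon_n)$ if, for some $C$ and every finite $q$, $\|X\|_{L^q}\le C_q(\log n)^C\varepsilon_n$. These bounds are uniform over the units, times, and equally bounded test functions involved.

### A.2 Spatial Mixing

**LEMMA 1.** *There are $\beta\in(0,1/2]$ and $\kappa>0$ such that, uniformly over initial states, $\xi_t(g)=\tilde O(n^{-\beta})$ for all $t\ge\kappa\log n$.*

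*Proof.* Let $z_j$, $j\in D$, be the initial labels. Define vectors $v_j(t)$ by

$$\dot v_j=\frac{W_{z_j}v_j}{T^\circ}-v_j,\qquad T^\circ\triangleq\sum_jW_{z_j}v_j,\qquad v_j(0)=\mathbf 1_{\{j\}}.$$

This flow preserves $v_j\ge0$ and $\sum_jv_j=\mathbf 1$. Hence $a\le T^\circ\le b$ and $\overline{T^\circ}=1$.

Fix $j$, drop it from the notation, and put

$$u(t)\triangleq v(t)-e^{-t}v(0)=\int_0^te^{-(t-s)}\frac{Wv(s)}{T^\circ(s)}ds .$$

We claim that $c\bar u\le u\le C\bar u$ for $t\ge1$. The upper bound follows from $Wv/T^\circ\le(b/a)\bar v$ and $\overline{Wv/T^\circ}\ge\bar v/b$. For the lower bound, $\dot v\ge(W/b-I)v$ and (G2) give

$$v(t)\ge e^{-1}e^{W/b}v(t-1)\ge e^{-t}v(0)+c\,\bar v(t-1),$$

while $\bar u(t)\le\bar v(t)\le e^{1/a}\bar v(t-1)$.

Consider the geometric mean $\Gamma\triangleq\exp\overline{\log u}$. Let $(x,x')$ have the symmetric law $W(x,x')/n$, with expectation $\mathsf E$. Using $\dot u\ge Wu/T^\circ-u$, and then Cauchy–Schwarz with $\mathsf ET^\circ_x=1$,

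$$1+\frac{\dot\Gamma}{\Gamma}\ \ge\ \mathsf E\frac{u_{x'}}{T_x^\circ u_x}\ \ge\ \left(\mathsf E\sqrt{\frac{u_{x'}}{u_x}}\right)^2=\left(\mathsf E\cosh\frac{\log u_{x'}-\log u_x}{2}\right)^2\ \ge\ 1+\tfrac12\langle\log u,\Delta\log u\rangle .$$

By (5), $\dot\Gamma/\Gamma\ge c\operatorname{Var}(\log u)$. Since $f\triangleq u/\bar u$ lies in $[c,C]$,

$$\operatorname{Var}(\log u)\asymp\overline{(f-1)^2}\asymp\overline{f-1-\log f}=\log(\bar u/\Gamma)\asymp1-\Gamma/\bar u .$$

So $\dot\Gamma_j\ge c(\bar u_j-\Gamma_j)$ for $t\ge1$. Summing over $j$ and using $\sum_j\bar u_j=1-e^{-t}$ gives $1-\sum_j\Gamma_j\le Ce^{-ct}$. By Cauchy–Schwarz,

$$\sum_j\overline{|v_j-\bar v_j|}\le2e^{-t}+C\Bigl(\sum_j(\bar u_j-\Gamma_j)\Bigr)^{1/2}\le Ce^{-ct}. \tag{8}$$

Now let $\mu_t^\circ(g)\triangleq\sum_j\langle v_j(t),g_{z_j}\rangle$. It starts at $\mu_0$ and follows the drift (7) without the error term, with $Q_x\phi$ read as $\mu^\circ(k^{x,\phi})$. All denominators are at least $a$. Hence $\delta_t\triangleq\sup_{|g|\le1}\|\mu_t(g)-\mu_t^\circ(g)\|_{L^q}$ satisfies

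$$\delta_t\le C\int_0^t\delta_s\,ds+C_q(1+t)n^{-1/2},$$

with $C$ independent of $q$. Gronwall's inequality and (8) give

$$\|\xi_t(g)\|_{L^q}\le Ce^{-ct}+C_qe^{Ct}n^{-1/2}.$$

Take $t=\kappa\log n$ with $\kappa$ small. The Markov property extends the bound to later times. ∎

### A.3 Covariance of the Fluctuations

From now on the sampler is stationary, and $p\triangleq P_0$. Test functions may depend on the history up to time $0$; Lemma 1 applies to them by conditioning.

Let $\mathcal X$ be the space of bounded $g$ with $\bar g_z=0$ for all $z$ and $\int g_z\,p(dz)=0$. Centering $g$ in both variables gives $\tilde g\in\mathcal X$ with $\xi_t(g)=\mu_t(\tilde g)$ at all times. On $\mathcal X$, define

$$(g,g')_p\triangleq\int\langle g_z,g'_z\rangle\,p(dz),\qquad (Ag)_z\triangleq\Delta_zg_z-\int\Delta_{z'}g_{z'}\,p(dz').$$

The operator $A$ is symmetric for this form, and $(g,Ag)_p\ge c(g,g)_p$. So $e^{-tA}g$ decays exponentially in the associated seminorm. The integral in the definition of $A$ equals $-\int W_{z'}g_{z'}\,dp$, whose supremum norm is at most $b(g,g)_p^{1/2}$. Duhamel's formula and (5) then give

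$$\|e^{-tA}g\|_\infty\le Ce^{-ct}\|g\|_\infty. \tag{9}$$

**LEMMA 2.** *There is $t_1=O(\log n)$ such that $\xi_{t_1}(g)$ and $P_{t_1}\phi-p\phi$ are $\tilde O(n^{-1/2})$, and*

$$n\,\mathbb E[\xi_{t_1}(g)\xi_{t_1}(g')]=\mathbb E(\tilde g,A^{-1}\tilde g')_p+\tilde O(n^{-1/2}). \tag{10}$$

*Proof.* Suppose $\xi_s(g)=\tilde O(n^{-\beta})$ for all test functions and all $s\ge t_0$, where $t_0=O(\log n)$ and $\beta\le1/2$. Lemma 1 supplies a first such $\beta$.

By (6) and stationarity, $T_x-1=\tilde O(n^{-\beta})$ at all times. By (6) and (7), the drift of $P\phi$ is $O(\overline{|T-1|}+1/n)$. Therefore

$$P_s\phi-p\phi=\tilde O(n^{-\beta})\qquad\text{for }s=O(\log n). \tag{11}$$

Let $g\in\mathcal X$ and $t_0\le s=O(\log n)$. Since $p\,g(x,\cdot)=0$, equations (6) and (11) give $Q_xg(x,\cdot)=\tilde O(n^{-\beta})$. So replacing $T_x$ by $1$ in (7) costs $\tilde O(n^{-2\beta})$, and

$$\mathcal L\mu(g)=\mu(Wg-g)+\tilde O(n^{-2\beta})=-\mu(Ag)+\tilde O(n^{-2\beta}).$$

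Put $t_1\triangleq t_0+\kappa'\log n$, and apply this to $g^s\triangleq e^{-(t_1-s)A}\tilde g$ on $[t_0,t_1]$. For large $\kappa'$, (9) gives $\|g^{t_0}\|_\infty=O(1/n)$. Hence

$$\xi_{t_1}(g)=M^g+\tilde O(n^{-2\beta}), \tag{12}$$

where $M^g=\tilde O(n^{-1/2})$ is the martingale increment over $[t_0,t_1]$. By stationarity, the resulting bound also holds after $t_1$. This improves $\beta$ to $\min(2\beta,1/2)$. Finitely many rounds reach $\beta=1/2$, and one more gives (12) with error $\tilde O(1/n)$.

In this last round, the predictable covariation of $M^g$ and $M^{g'}$ is

$$\frac1{n^2}\int_{t_0}^{t_1}\sum_x\int\bigl(g^s(x,z)-g^s(x,z_x)\bigr)\bigl(g'^s(x,z)-g'^s(x,z_x)\bigr)\,q_x(dz)\,ds .$$

Expand the product and average over $x$. By (6) and (11), the two cross terms are $\tilde O(n^{-1/2})$, and each of the other two is $(g^s,g'^s)_p+\tilde O(n^{-1/2})$. Finally, $2\int_0^\infty e^{-2sA}ds=A^{-1}$, and the tail beyond $\kappa'\log n$ is negligible by (9). This proves (10). ∎

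**Proof of part (ii).** Take $g(x,z)=\mathbf 1_R(x)\phi(z)$, where $\phi$ is a bounded function of the tag with mean $0$ and variance $1$. Since the tags are independent, $\mathbb E\,\xi(g)^2$ equals the left side of (ii). Lemma 2 bounds it. ∎

### A.4 The Induced Drift

Consider *cylinder functions* $F(P)=f(P\phi_1,\dots,P\phi_m)$, with $f$ smooth and $\phi_i$ continuous. Write $f_i,f_{ij}$ for the partial derivatives at $P$. For a function $s(P,z)$, define the Fleming–Viot operator

$$\mathcal A_sF\triangleq\sum_{i,j}f_{ij}\operatorname{Cov}_P(\phi_i,\phi_j)+\sum_if_i\Bigl[\alpha(\nu\phi_i-P\phi_i)+\operatorname{Cov}_P\bigl(\phi_i,s(P,\cdot)\bigr)\Bigr].$$

Let

$$s_n(P,z)\triangleq-\operatorname{tr}\bigl[(G_z-G_P)G_P^{-1}\bigr].$$

This is the derivative of $-\log\det G_P$ in the direction $\delta_z-P$.

**LEMMA 3.** *For each cylinder function $F$, $\mathbb E\,\mathcal A_{s_n}F(P)\to0$.*

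*Proof.* Work at time $t_1$. We have

$$q_x\phi-P\phi=\frac{\xi(k^{x,\phi-P\phi})+\alpha'(\nu\phi-P\phi)}{1+\xi(k^{x,1})+\alpha'},\qquad\sum_x\xi(k^{x,\phi-P\phi})=0 .$$

Expand the denominator, sum over $x$, and use Lemma 2 to replace $P$ by $p$. This gives

$$n\mathcal L(P\phi)=\alpha(\nu\phi-p\phi)-\sum_x\xi(k^{x,\phi-p\phi})\,\xi(k^{x,1})+\tilde O(n^{-1/2}). \tag{13}$$

Taylor's formula likewise gives

$$n\mathcal LF=\sum_if_i(p)\,n\mathcal L(P\phi_i)+\sum_{i,j}f_{ij}(p)\operatorname{Cov}_p(\phi_i,\phi_j)+\tilde O(n^{-1/2}).$$

We evaluate the sum in (13) by (10), absorbing $f_i(p)$ into a test function. Let $\iota_x\triangleq n\mathbf 1_{\{x\}}-\mathbf 1$ and $\Delta_p\triangleq\int\Delta_z\,dp$. Then

$$\tilde k^{x,1}_z=(\Delta_p-\Delta_z)\iota_x,\qquad (A^{-1}\tilde k^{x,1})_z=(G_zG_p^{-1}-I)\iota_x .$$

To check the second identity, note that its right side lies in $\mathcal X$. Applying $\Delta_z$ gives $(G_p^{-1}-\Delta_z)\iota_x$, and subtracting the $p$-mean gives $\tilde k_z^{x,1}$.

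For operators $B,B'$ on $\mathbb R_0^D$, we have $n^{-1}\sum_x\langle B\iota_x,B'\iota_x\rangle=\operatorname{tr}(B^\top B')$. Hence

$$\frac1n\sum_x\bigl(\tilde k^{x,\phi-p\phi},A^{-1}\tilde k^{x,1}\bigr)_p=\int\bigl(\phi(z)-p\phi\bigr)\operatorname{tr}\bigl[W_z(G_zG_p^{-1}-I)\bigr]\,p(dz).$$

Now $W_zG_z=G_z-I$, and the zero diagonal gives $\operatorname{tr}W_z=-1$ on $\mathbb R_0^D$. So the trace equals $-s_n(p,z)$ plus a term independent of $z$, and the integral is $-\operatorname{Cov}_p(\phi,s_n(p,\cdot))$. Stationarity now gives

$$0=\mathbb E[n\mathcal LF]=\mathbb E\,\mathcal A_{s_n}F(p)+\tilde O(n^{-1/2}).\qquad∎$$

### A.5 Identification of the Limit

We use three published facts, for continuous $s$.

- **(F1)** The martingale problem for $\mathcal A_s$ is well posed. On bounded time intervals, its solution is mutually absolutely continuous with the solution for $\mathcal A_0$ from the same starting point [4, Sections 7.2 and 10.1].
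- **(F2)** The process for $\mathcal A_0$ is reversible with respect to $\mathrm{DP}$ [6]. Its transition probabilities at any positive time dominate a positive multiple of $\mathrm{DP}$ [7].
- **(F3)** If $\int\mathcal A_sF\,d\Pi=0$ for all cylinder functions, then the probability measure $\Pi$ is stationary for $\mathcal A_s$. This is Echeverría's theorem [8, Theorem 4.9.17]. It applies because the state space is compact, the cylinder functions form a dense algebra, and (F1) implies the positive maximum principle.

The equation in (F3) has at most one solution. Indeed, by (F1) and (F2), $\mathrm{DP}$ is absolutely continuous with respect to every nonzero finite invariant measure. The positive and negative parts of the difference of two distinct solutions would be mutually singular invariant measures, which is impossible.

The measure $\Pi_n$ solves this equation for $s_n$. With $\nabla F\triangleq\sum_if_i\phi_i$, reversibility gives

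$$\int F'\mathcal A_0F\,d\mathrm{DP}=-\int\operatorname{Cov}_P(\nabla F,\nabla F')\,d\mathrm{DP}.$$

Taking the cylinder function $F'=1/\det G_P$ yields $\int\mathcal A_{s_n}F\,d\Pi_n=0$.

Next, the $s_n$ are uniformly bounded and equicontinuous. Since $G_z=I+W_z+W_z^2G_z$,

$$s_n(P,z)=-\operatorname{tr}(G_z-G_P)-\operatorname{tr}\bigl[(G_z-G_P)(G_P^{-1}-I)\bigr],\qquad \operatorname{tr}G_z=n-2+\operatorname{tr}(W_z^2G_z).$$

By (5), $G_z$ and $G_P^{-1}$ have bounded operator norms, and by (G1), $\|W_z\|_F^2\le b$. So $G_z-I$ and $G_P^{-1}-I$ have bounded Frobenius norms. By (G3) and the resolvent identity, they are uniformly Lipschitz in that norm, with the Wasserstein metric on $P$. Hence $s_n$ is uniformly bounded and Lipschitz.

**Proof of part (i).** Every subsequence has a further subsequence along which $s_n$ converges uniformly to some $s$, and both $\Pi_n$ and the law of $P$ converge weakly. By Lemma 3 and the identity for $\Pi_n$, both limits solve the equation in (F3). So they coincide. ∎

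## B. PROOF OF THEOREM 2

**Part (i).** The gates are simultaneously diagonalized by the Fourier basis. Their nontrivial eigenvalues $\hat W_\theta(\omega)$ sum to $-1$. So $-\log\det G_P-1$ equals (4) with $\hat W$ in place of $\hat w$, summed over the centered dual grid.

By (5), each summand is $O(\int\hat W_\theta(\omega)^2dP)$. Convergence of Riemann sums gives $\hat W_\theta(\omega)\to\hat w_\theta(\omega)$. With Parseval's identity, it also gives $\sum\hat W_\theta^2\to\sum\hat w_\theta^2$, and these sums are at most $b$. Generalized dominated convergence yields $-\log\det G_P\to\Phi_L(P)+1$, pointwise and boundedly. Apply Theorem 1.

**Part (ii).** We have

$$\Phi_L(\delta_\theta)=-\sum_{j\ge2}\frac1j\sum_{\omega\ne0}\hat w_\theta(\omega)^j. \tag{14}$$

The inner sum divided by $L^d$ tends to $(2\pi j)^{-d/2}/(\ell_1\cdots\ell_d)$. For $L\ge1$, the inner sum is at most

$$\prod_i\Bigl(1+\frac{L}{\sqrt{2\pi j}\,\ell_i}\Bigr)-1\le CL^dj^{-1/2}.$$

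Dominated convergence in $j$ gives the claim.

**Part (iii).** Constants here do not depend on $L$. Put $\chi(\theta)\triangleq\|\ell-\ell^+\|_1$, and let $\hat w_+$ and $\Phi_+$ be the values of $\hat w_\theta$ and $\Phi_L(\delta_\theta)$ at $\ell^+$. We first show that, for large $L$,

$$-CL^d\,P\chi\ \le\ \Phi_L(P)-\Phi_+\ \le\ -cL^d\,P\chi. \tag{15}$$

Jensen's inequality gives $\Phi_L(P)\le\int\Phi_L(\delta_\theta)\,dP$. Since $\hat w_\theta\ge\hat w_+$, we may keep only $j=2$ and $\omega\in[1,2]^d$ in the difference of two sums (14). This gives $\Phi_+-\Phi_L(\delta_\theta)\ge cL^d\chi(\theta)$, and the upper bound follows.

For the lower bound, $\log t\le t-1$ gives

$$\Phi_L(P)-\Phi_+\ge-\int\sum_{\omega\ne0}\hat w_\theta\,\frac{\hat w_\theta-\hat w_+}{1-\hat w_\theta}\,dP .$$

If $\hat w_\theta=e^{-t}$, then $\hat w_\theta-\hat w_+\le C\chi\,te^{-t}\le C\chi\,(1-\hat w_\theta)$. Also $\sum_\omega\hat w_\theta\le CL^d$. This proves (15).

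Define

$$\lambda(v)\triangleq\int e^{-v\chi}dH\le C(1+v)^{-d},\qquad\Lambda(v)\triangleq\int e^{-vP\chi}\,\mathrm{DP}(dP).$$

We claim that

$$\Lambda(v)\asymp(1+v)^{-\alpha-d}. \tag{16}$$

By stick-breaking, $P=B\delta_z+(1-B)P'$ in law, with $B\sim\mathrm{Beta}(1,\alpha)$, $z\sim\nu$, and $P'\sim\mathrm{DP}$ independent. The event $\{1-B\le1/v,\ \chi(z)\le1/v\}$ gives the lower bound. Splitting at $B=1/2$ gives, for $v\ge1$,

$$\Lambda(v)=\mathbb E\bigl[\lambda(vB)\Lambda(v(1-B))\bigr]\le\frac Cv\Lambda(v/2)+Cv^{-\alpha-d}\int_0^v\Lambda(t)t^{\alpha-1}dt .$$

Since $d\ge2$, this improves any bound $\Lambda(v)=O(v^{-\beta})$ to the exponent $\min(\beta+1,\alpha+d)$. Starting from $\beta=0$ proves (16).

Let $p_k$ be the masses of the atoms of $P$. Conditioning a DP on two distinct draws gives

$$\int\Bigl(1-\sum_kp_k^2\Bigr)e^{-vP\chi}\,d\mathrm{DP}=\frac{\alpha}{\alpha+1}\,\mathbb E\bigl[\Lambda(vB_0)\lambda(vB_1)\lambda(vB_2)\bigr], \tag{17}$$

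where $(B_0,B_1,B_2)\sim\mathrm{Dirichlet}(\alpha,1,1)$. The region $B_0\ge1/3$ contributes $O(v^{-\alpha-d}v^{-2})$. Each of the regions $B_1\ge1/3$ and $B_2\ge1/3$ contributes $O(v^{-d}v^{-1}v^{-\alpha})$. So (17) is $O(v^{-\alpha-d-1})$. The same bound holds for

$$\int P\chi\,e^{-vP\chi}\,d\mathrm{DP}\le\frac2v\Lambda(v/2).$$

Take $v=cL^d$ and divide by $\Lambda(CL^d)$. By (15) and (16), both $1-\sum_kp_k^2$ and $P\chi$ have mean $O(L^{-d})$ under the limiting prior.

These means are the limits in (iii). Indeed, $P\chi$ is continuous in $P$. Moreover, $\mathbb E\sum_kp_k^2=\mathbb E(P\phi)^2$ for a continuous function $\phi$ of the tag with mean $0$ and variance $1$, both for finite $n$ and in the limit. ∎

## C. PROOF OF THEOREM 3

Rescale so that $\sigma_n=1$, and put $\varsigma\triangleq\sigma_s^2$. It suffices to treat large $n$. Up to and including (19), constants depend only on $d,\gamma,\ell^0$, and $v$.

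**Likelihood factors.** The squared exponential matrices $K_0,K_1$ with unit signal variance have bounded row sums. For small $\varsigma$, every principal submatrix of $I+\varsigma K_i$ therefore has an inverse of $\ell^\infty$ operator norm at most $2$. So every predictive mean is $O(\varsigma R)$ and every predictive variance is $1+O(\varsigma)$. The predictive densities in any one update agree up to factors

$$1+O\bigl(\varsigma(1+R^2)\bigr)=1+O(c_0\epsilon).$$

**Drift of the labels.** Let $W$ be the gate of $\ell^0$ on $\mathbb Z^d$, let $B$ be its derivative in the direction $v$, and put $\Delta\triangleq I-W$. We regard these as finite-range convolutions on the torus. The kernel $B$ is even, has sum zero, and vanishes at $0$. Let $\eta_x$ indicate that $x$ carries $\theta^1$, and define

$$c_x\triangleq\sum_{x'}W(x,x')|\eta_x-\eta_{x'}|,\qquad\mathcal C\triangleq\sum_xc_x .$$

Then $|(\Delta\eta)_x|=c_x$ and $|(B\eta)_x|\le Cc_x$.

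Call an update a *copy* if it does not create a component. For large $n$, the rate at which $x$ copies the label of $x'$ is

$$\frac{W(x,x')+\epsilon B(x,x')\eta_{x'}}{1+\epsilon(B\eta)_x}\,\bigl(1+O(\kappa)\bigr),\qquad\kappa\triangleq\epsilon^2+c_0\epsilon .$$

The error factor absorbs the likelihoods, the second-order change of the gate, the periodization, and the $O(\alpha/n)$ chance of a new component. So copies give $\eta_x$ the drift

$$b_x=-(\Delta\eta)_x+\epsilon(B\eta)_x\bigl(1-(W\eta)_x\bigr)+O(\kappa c_x),$$

and flip it at rate $|b_x|=(1+O(\epsilon))c_x$. In particular, $\sum_xb_x=-\epsilon\,\eta^\top BW\eta+O(\kappa\mathcal C)$.

**A Lyapunov function.** Since $|\hat B|\le C(1-\hat W)$, the function $-\hat B\hat W/(1-\hat W)$ is bounded, and it is continuous away from $0$. As $\hat B$ has mean zero, its mean equals that of $-\hat B/(1-\hat W)$, which is $\partial_vh(\ell^0)<0$.

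It therefore has a continuous even majorant with negative mean. By uniform approximation, it also has such a majorant $2\hat M$ that is a trigonometric polynomial. The corresponding finite-range convolution $M$ satisfies

$$BW+2M\Delta\succeq0,\qquad M(0)<0 \tag{18}$$

on every large torus. Let

$$j\triangleq\sum_x\eta_x,\qquad F\triangleq j+\epsilon\,\eta^\top M\eta.$$

For small $\epsilon$, we have $j/2\le F\le2j$, and each flip changes $F$ in the same direction as $j$, by an amount between $1/2$ and $2$. By (18), the drift of $F$ due to copies is

$$-\epsilon\,\eta^\top(BW+2M\Delta)\eta+\epsilon M(0)\,\mathcal C+O(\kappa\mathcal C)\ \le\ -c_1\epsilon\,\mathcal C, \tag{19}$$

once $\epsilon_0$ and $c_0$ are small. Let $\lambda$ be a sufficiently small multiple of $\epsilon$. Then copies contribute at most $-\lambda c_1\epsilon\,\mathcal C+C\lambda^2\mathcal C\le-c\epsilon^2\mathcal C$ to $e^{-\lambda F}\mathcal Le^{\lambda F}$.

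**Part (i).** Constants may now also depend on $\epsilon,\alpha$, and $H$. New components contribute at most

$$2\alpha\Bigl(1-\frac jn\Bigr)(e^{2\lambda}-1)-\frac{\alpha H(\{\theta^0\})\,j}{2n}\,(1-e^{-\lambda/2})$$

to $e^{-\lambda F}\mathcal Le^{\lambda F}$. This is bounded above by a constant. For some $\delta,c_2>0$, it is at most $-c_2$ whenever $j\ge(1-\delta)n$.

The edge-isoperimetric inequality for the grid [1] gives $\mathcal C\ge c\min(j,n-j)^{1-1/d}$. Since $d\ge2$, there is a constant $j_0$ such that, for large $n$, the total contribution is also at most $-c_2$ when $j_0\le j\le(1-\delta)n$. For $j<j_0$, $e^{\lambda F}$ is bounded. Hence

$$\mathcal Le^{\lambda F}\le-c_2e^{\lambda F}+C$$

in every state. Stationarity gives $\mathbb Ee^{\lambda j/2}\le\mathbb Ee^{\lambda F}\le C/c_2$, which proves (i).

**Part (ii).** The eigenvalues of $K_1-K_0$ are the values on the dual grid of a fixed continuous function. This function has mean zero and is not identically zero. So, for large $n$, some frequency $\omega$ has eigenvalue at least a constant $c_3>0$, and $\operatorname{tr}(K_1-K_0)=o(n)$.

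Take $y_x=R\cos(\omega\cdot x)$, so that $\|y_D\|_2^2\ge R^2n/2$. Expanding the Gaussian log-likelihoods in $\varsigma$,

$$\log\frac{p(y_D|\theta^1)}{p(y_D|\theta^0)}=\frac\varsigma2\,y_D^\top(K_1-K_0)y_D+O\bigl(\varsigma^2(1+R^2)n\bigr)+o(n).$$

The first term is at least $c_3\varsigma R^2n/4$, and it dominates when $\varsigma$ is small. ∎
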